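# Learning with Empirical Measures beyond Cramér–Wold: Sharp Universality of Quantile Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

The Quantile Transformer represents a point cloud in $\mathbb R^d$ by its sorted projections on finitely many fixed directions. For $d\ge2$, it is known to be universal on compact classes of elliptical laws, using $d(d+1)/2$ directions. We remove the ellipticity assumption. With the same encoder and a linear decoder, universality holds on every $W_2$-compact class of laws with at most four atoms, and it can fail with five. The atomless part is arbitrary, although no finite set of projections identifies such laws. This follows from a necessary and sufficient condition for any finite set of directions. The condition shows that exactly $2d-1$ directions are needed for atomless laws, and exactly $d+1$ for laws that charge no hyperplane. For elliptical laws the optimal number is also $d+1$.

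## 1 Introduction

This paper determines when a fixed set of sorted projections supports universal approximation of maps between sequences of probability measures. Let $\mathcal K\subset\mathcal P_2(\mathbb R^d)$ be $W_2$-compact and let $\varphi:\mathcal K^T\to\mathcal P_2(\mathbb R^d)^T$ be continuous. Each input law $\mu_t$ is observed through $M$ independent samples. We seek a model $\mathcal T_{M,\theta}$, acting on the resulting empirical measures $\widehat{\boldsymbol\mu}_M$, such that

$$\sup_{\boldsymbol\mu\in\mathcal K^T}\mathbb P_{\boldsymbol\mu}\Big(\max_{t\in[T]}W_2\big(\mathcal T_{M,\theta}(\widehat{\boldsymbol\mu}_M)_t,\varphi(\boldsymbol\mu)_t\big)>\varepsilon\Big)<\delta. \tag{1}$$

The Quantile Transformer of Anonymous (2027) uses one token per measure and so avoids attention between particles. Their Theorem 4.1 proves (1) for elliptical laws with positive-definite covariances, using the directions

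$$\mathcal V_d=\{e_i:i\in[d]\}\cup\{(e_i+e_j)/\sqrt2:i<j\}.$$

They leave broader classes open. Their proof requires the projected *laws* to determine the law, and this fails even for smooth densities. However, all rows of a token come from the *same sample*. We show that this dependence supplies the missing information, and we identify the two ways in which it can fail to do so.

**Related work.** Reconstruction from finitely many projections goes back to Rényi (1952) and Heppes (1956). Fraiman et al. (2023) show that $d(d+1)/2$ projected laws identify an elliptical law and that fewer do not. To determine *every* $M$-point cloud, the number of directions must grow with $M$ (Matoušek et al., 2008; Dym et al., 2025; Lester & Sørensen, 2026).

The closest results concern generic clouds. Holler et al. (2021) show that $d+1$ directions in general position almost surely determine a cloud with an absolutely continuous distribution. Tanguy et al. (2023) treat a fixed cloud and random directions. We keep the directions fixed and allow singular laws and atoms, for which the threshold changes. We also obtain uniform guarantees for continuous networks, with matching converses.

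Three further ideas enter our work. The complement property and the number $2d-1$ come from real phase retrieval (Balan et al., 2006), which Balan & Tsoukanis (2023) relate to sorted projections of two-point clouds. Our condition on atoms uses the spark of Donoho & Elad (2003), together with the familiar gain in sparse recovery when coefficients are generic. Our Gaussian lower bound is the second-moment computation for broken samples (Bai & Hsing, 2005).

Universality is known for other architectures. Wang et al. (2026) cover arbitrary compact classes with nonlinear features whose number and form depend on the accuracy. Furuya et al. (2026) and Cole et al. (2026) study particle-level transformers under non-atomicity conditions on the inputs. These results do not apply to a fixed finite set of linear projections.

**Contributions.**

- **C1.** Proposition 2.1 derives universality from identifiability of samples, without identifiability of population laws.
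- **C2.** Theorem 3.1 gives an exact criterion for every finite direction set. Proposition 3.2 shows that inverse-polynomial token precision suffices under a small-ball bound.
- **C3.** Theorem 4.1 removes ellipticity for $\mathcal V_d$ and finds the exact number of atoms allowed. Theorem 4.2 gives the optimal numbers of directions.

## 2 Preliminaries and problem setting

**Notation.** Throughout, $d\ge2$ and $V=\{s_1,\dots,s_L\}\subset\mathbb S^{d-1}$ is nonempty. The matrix $\boldsymbol V\in\mathbb R^{L\times d}$ has rows $s_\ell$ and pseudoinverse $\boldsymbol V^+$. A *cloud* is a tuple $X=(x_1,\dots,x_M)\in(\mathbb R^d)^M$, with empirical measure $\widehat\mu_X$. For a set $Z$, put $\langle s,Z\rangle=\{\langle s,z\rangle:z\in Z\}$.

We write $\|\sigma\|_1$ for the total variation norm of a signed measure, and add these norms over a tuple of measures. The metric

$$d_{\rm BL}(\mu,\nu)=\sup\Big\{\int f\,d(\mu-\nu):|f|\le1,\ \operatorname{Lip}f\le1\Big\}$$

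is bounded by both $W_2(\mu,\nu)$ and $\|\mu-\nu\|_1$.

**Problem setting.** Row $\ell$ of the token $E_M(X)\in\mathbb R^{L\times M}$ lists the numbers $\langle s_\ell,x_i\rangle$ in increasing order. For $V=\mathcal V_d$, this is the encoder of Anonymous (2027), up to a scalar normalization. We decode a matrix $z$ with columns $z^1,\dots,z^M$ by

$$D_M(z)=\frac1M\sum_{i=1}^M\delta_{\boldsymbol V^+z^i}.$$

This Lipschitz map extends their one-dimensional decoder and replaces their elliptical one. The model is $\mathcal T_{M,\theta}=D_M\circ\mathcal T_\theta\circ E_M$, where $\mathcal T_\theta$ is a transformer and $E_M,D_M$ act separately at each of the $T$ positions.

**Definition 2.1.** The set $V$ is *universal on* a nonempty $W_2$-compact class $\mathcal K$ if the following holds. For every $T$, every continuous $\varphi:\mathcal K^T\to\mathcal P_2(\mathbb R^d)^T$ and all $\varepsilon,\delta>0$, there is $M_0$ such that, for each $M\ge M_0$, some $\theta$ satisfies (1).

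**Standard results.** Besides textbook probability, we use two facts.

**Fact 2.1** (Anonymous, 2027, Corollary 2.1, from Alberti et al., 2023). *If $\mathcal U\subset\mathbb R^q$ is compact, every continuous $G:\mathcal U^T\to(\mathbb R^q)^T$ is a uniform limit of unmasked softmax transformers with positional encodings.*

**Fact 2.2** (Hallin et al., 2021, Corollary 1). *If $\mathcal K$ is $W_2$-compact and $\alpha>0$, then $\sup_{\mu\in\mathcal K}\mathbb P_{X\sim\mu^{\otimes M}}(W_2(\widehat\mu_X,\mu)>\alpha)\to0$ as $M\to\infty$.*

### 2.1 Universality from sample identifiability: an abstract framework

Call two clouds *twins* if they have the same token. Given a semialgebraic set $\mathcal C_M$ of admissible clouds, define the *ambiguity*

$$\Delta_M(X)=\sup\{\|\widehat\mu_X-\widehat\mu_Y\|_1:Y\in\mathcal C_M\text{ is a twin of }X\},$$

with $\sup\emptyset=0$. This function is semialgebraic, hence measurable. The following reduction is proved in Appendix A.

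**Proposition 2.1** (From samples to universality)**.** *Let $V$ span $\mathbb R^d$ and let $\mathcal K$ be $W_2$-compact. Suppose that $\mu^{\otimes M}(\mathcal C_M)=1$ for all $\mu\in\mathcal K$ and all $M$, and that*

$$\sup_{\mu\in\mathcal K}\mathbb E_{X\sim\mu^{\otimes M}}\Delta_M(X)\longrightarrow0.$$

*Then $V$ is universal on $\mathcal K$.*

**Discussion.** Distinct members of $\mathcal K$ may have identical projected laws. The proof therefore cannot pass through population tokens. It uses compactness at each fixed $M$ to separate the sample tokens of distant laws by a positive margin, outside an event of small probability.

## 3 The case of an arbitrary set of directions

For integers $1\le k\le d$ and $N\ge0$, let $\mathcal D_{k,N}$ consist of the laws in $\mathcal P_2(\mathbb R^d)$ that have at most $N$ atoms and whose atomless part vanishes on every affine subspace of dimension less than $k$.

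Thus $\mathcal D_{1,N}$ contains *all* laws in $\mathcal P_2(\mathbb R^d)$ with at most $N$ atoms, and $\mathcal D_{d,0}$ contains those with a density. An elliptical law with positive-definite covariance lies in $\mathcal D_{d,1}$. Indeed, it is the law of $m+RC^{1/2}u$, with $u$ uniform on the sphere and independent of $R\ge0$. Conditionally on $R=r>0$, it charges no hyperplane.

**Two invariants of the directions.** A subset $S\subseteq V$ *splits* $V$ if neither $S$ nor $V\setminus S$ spans $\mathbb R^d$. Define

$$h(V)=\max\big\{\dim\big(S^\perp+(V\setminus S)^\perp\big):S\text{ splits }V\big\},$$

with $h(V)=0$ if no subset splits. The condition $h(V)=0$ is the complement property. If $V$ does not span, then $h(V)=d$.

For a signed measure $\sigma$, let $A\sigma$ be the tuple of its projections on the directions of $V$. As in discrete tomography, a *ghost* is a nonzero finitely supported $\sigma$ with $A\sigma=0$. Let $g(V)$ be the smallest support size of a ghost. It obeys the following classical bounds (Appendix B.1).

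**Lemma 3.1.** *Let $m(V)$ be the least number of hyperplanes through the origin that cover $V$. Then $2m(V)\le g(V)\le2^L$.*

**Recovering the sample.** The first invariant governs the samples from the atomless part, through a deterministic statement (Appendix B.2).

**Lemma 3.2** (Rigidity of one point)**.** *Let $V$ span $\mathbb R^d$ and let $Z\subset\mathbb R^d$ be finite. There is a finite union $B(Z)\supseteq Z$ of affine subspaces of dimension at most $h(V)$ with the following property. If $x\notin B(Z)$ and a cloud has point set $Z\cup\{x\}$, then each of its twins contains $x$.*

The second invariant governs the atoms. Their sample counts fluctuate, and so rarely satisfy the linear relations that a distant admissible twin would require (Appendix B.3).

**Proposition 3.1** (Distribution-free ambiguity bound)**.** *Suppose $h(V)<k$ and $N\le g(V)-2$. Let $\mathcal C_M$ be the set of clouds in which at most $N$ points occur more than once. For every $\mu\in\mathcal D_{k,N}$, a cloud $X\sim\mu^{\otimes M}$ lies in $\mathcal C_M$ almost surely, and*

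$$\mathbb E\,\Delta_M(X)\le C(d,L,N)\,M^{-1/2}.$$

**Target function approximation and universality.** Both hypotheses turn out to be necessary.

**Theorem 3.1** (Exact criterion for universality)**.** *A finite set $V\subset\mathbb S^{d-1}$ is universal on every $W_2$-compact subset of $\mathcal D_{k,N}$ if and only if*

$$h(V)<k\qquad\text{and}\qquad N\le g(V)-2.$$

*If either inequality fails, then universality fails on some such subset already for $T=1$ and $\varphi=\mathrm{id}$. It still fails when $D_M\circ\mathcal T_\theta$ is replaced by an arbitrary measurable function of the token.*

Sufficiency follows from Propositions 2.1 and 3.1, since $h(V)<d$ forces $V$ to span. Necessity is proved in Appendix B.4. As $g(V)$ is finite, no finite direction set is universal on all compact classes.

**Precision thresholds.** Under a quantitative form of atomlessness, $O(\log M)$ binary digits after the point suffice for each token entry (Appendix B.5).

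**Proposition 3.2.** *Let $h(V)=0$ and let $\mathcal K$ be $W_2$-compact. Suppose there are $\Lambda,a>0$ such that every $\mu\in\mathcal K$ gives mass at most $\Lambda r^a$ to every closed ball of radius $r$. Let $0<\eta_M=o(M^{-(d^2+1)/a})$. Then universality on $\mathcal K$ holds with the error in (1) replaced by its supremum over all perturbations of the input tokens by at most $\eta_M$ per entry.*

## 4 The case of the original and the smallest direction sets

We now evaluate the criterion. Both theorems are proved in Appendix C.

**Theorem 4.1** (Universality without ellipticity)**.** *For every $d\ge2$, the set $\mathcal V_d$ is universal on every $W_2$-compact class of laws with at most four atoms each. It is not universal on some compact class of laws with at most five atoms each.*

**Theorem 4.2** (Optimal number of directions)**.**

*(a) Let $N\le2$, or let $N\le4$ and $k\le2$. The least size of a set that is universal on every compact subset of $\mathcal D_{k,N}$ is*
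$$2d+1-\max\{k,2\}.$$

*(b) The least size of a set that is universal on every compact class of elliptical laws with positive-definite covariances is $d+1$.*

*In both parts, any set of the stated size works if every $d$ of its directions are linearly independent.*

**Computational complexity.** Encoding costs $O(LM(d+\log M))$ operations per measure, and decoding costs $O(LMd)$ once $\boldsymbol V^+$ is stored. For elliptical laws, the token dimension falls from $Md(d+1)/2$ to $M(d+1)$. The decoder also avoids the $O(M^{7/4})$ radial fit of Anonymous (2027). As in that paper, we do not bound the size of the approximating transformer.

## 5 Conclusion, limitations and future work

Sorted projections of a common sample carry enough information for universality well beyond the range of finite Cramér–Wold theorems. On the families $\mathcal D_{k,N}$, the only obstructions are a splitting of the directions and a ghost with small support.

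Our results concern expressivity, and we report no experiments. The network depends on $M$ and uses fine information in the token. We do not claim that training with a Euclidean loss on sorted tokens finds it. Our decoder does not invert population tokens, and no decoder can do so when two laws in the class share their projections. The best exponent in Proposition 3.2 remains open, as does a criterion for each individual compact class.

## A Omitted proof in Section 2 (Proposition 2.1)

Fix $T,\varphi,\varepsilon$ and $\delta\in(0,1)$, and put $\delta'=\delta/(3T)$. By compactness, $d_{\rm BL}$ and $W_2$ induce the same topology on $\mathcal K$. Hence there is $\alpha>0$ such that, on $\mathcal K^T$,

$$\max_td_{\rm BL}(\mu_t,\mu'_t)\le9\alpha\quad\Longrightarrow\quad\max_tW_2(\varphi(\boldsymbol\mu)_t,\varphi(\boldsymbol\mu')_t)\le\varepsilon/4. \tag{2}$$

Let $\nu_1,\dots,\nu_J\in\mathcal K$ be an $\alpha$-net for $d_{\rm BL}$. Distances between tokens are taken in the entrywise maximum norm.

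**Step 1: locating the law continuously.** For each large $M$, we construct a compact set $\mathcal U$ and continuous functions $c_1,\dots,c_J\ge0$ on $\mathbb R^{L\times M}$ that sum to one. For every $\mu\in\mathcal K$, the token $z=E_M(X)$ will satisfy

$$z\in\mathcal U,\qquad d_{\rm BL}(\nu_j,\mu)\le9\alpha\ \text{ whenever }c_j(z)>0, \tag{3}$$

with probability at least $1-2\delta'$.

The semialgebraic set $\mathcal C_M$ is a finite union of locally closed sets. It is therefore a $G_\delta$ set, and hence Polish. The map $\mu\mapsto\mu^{\otimes M}$ is weakly continuous. By the portmanteau theorem for open sets, it is also continuous from $\mathcal K$ into $\mathcal P(\mathcal C_M)$. Its image is compact, so it is tight in $\mathcal C_M$ by Prokhorov's theorem. Choose a compact $\mathcal C'\subseteq\mathcal C_M$ with $\mu^{\otimes M}(\mathcal C')\ge1-\delta'/2$ for all $\mu\in\mathcal K$.

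By Fact 2.2 and Markov's inequality, for all large $M$ and every $\mu\in\mathcal K$, the event

$$\mathcal G=\{X\in\mathcal C',\ d_{\rm BL}(\widehat\mu_X,\mu)\le\alpha,\ \Delta_M(X)\le\alpha\}$$

has probability greater than $1-\delta'$. Define the compact sets

$$\mathcal U=E_M(\mathcal C'),\qquad Q_j=\{E_M(Y):Y\in\mathcal C',\ d_{\rm BL}(\widehat\mu_Y,\nu_j)\le2\alpha\}.$$

On $\mathcal G$, the token lies in some $Q_i$ with $d_{\rm BL}(\nu_i,\mu)\le\alpha$. If it also lies in $Q_j$, then $X$ has an admissible twin within $2\alpha$ of $\nu_j$, so $d_{\rm BL}(\nu_j,\mu)\le4\alpha$.

Let $Q_j^\eta$ be the closed $\eta$-neighborhood of $Q_j$, and put

$$\mathcal B_\eta=\bigcup_{i,j:\ d_{\rm BL}(\nu_i,\nu_j)>8\alpha}Q_i^\eta\cap Q_j^\eta.$$

These closed sets decrease to $\mathcal B_0$ as $\eta\downarrow0$, and the token avoids $\mathcal B_0$ on $\mathcal G$. The sets $\{\mu\in\mathcal K:\mathbb P_\mu(E_M(X)\in\mathcal B_\eta)<\delta'\}$, for $\eta>0$, are therefore nested and cover $\mathcal K$. They are open by the portmanteau theorem. By compactness, one of them equals $\mathcal K$. For this $\eta$, set

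$$c_j(z)\propto\big(\eta+\min_i\operatorname{dist}(z,Q_i)-\operatorname{dist}(z,Q_j)\big)_+, \tag{4}$$

with $c_j=0$ if $Q_j$ is empty. The normalizing sum is at least $\eta$, so the $c_j$ are continuous.

Suppose that $\mathcal G$ holds and $z\notin\mathcal B_\eta$. If $c_j(z)>0$, then $z\in Q_i\cap Q_j^\eta$ for the index $i$ found above. Hence $d_{\rm BL}(\nu_i,\nu_j)\le8\alpha$, which proves (3).

**Step 2: a continuous surrogate.** For $\boldsymbol j\in[J]^T$ and $t\in[T]$, choose a finitely supported law $\lambda_{\boldsymbol j,t}$ within $\varepsilon/4$ of $\varphi(\nu_{j_1},\dots,\nu_{j_T})_t$ in $W_2$. Let $a_1,\dots,a_R$ list all their atoms. These choices do not depend on $M$. Define

$$\lambda_t(\boldsymbol z)=\sum_{\boldsymbol j\in[J]^T}c_{j_1}(z_1)\cdots c_{j_T}(z_T)\,\lambda_{\boldsymbol j,t}.$$

If all $T$ tokens satisfy (3), then (2) and the convexity of $W_2^2$ give $W_2(\lambda_t(\boldsymbol z),\varphi(\boldsymbol\mu)_t)\le\varepsilon/2$.

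For $\lambda=\sum_rw_r\delta_{a_r}$, let $q_\lambda:(0,1]\to\mathbb R^d$ take the values $a_1,\dots,a_R$ on consecutive intervals of lengths $w_1,\dots,w_R$. Let $Y(\lambda)\in\mathbb R^{d\times M}$ have columns $M\int_{(i-1)/M}^{i/M}q_\lambda$. This cloud depends continuously on $w$. The function $q_\lambda$ is constant on all but at most $R$ of the $M$ cells, so

$$W_2(\widehat\mu_{Y(\lambda)},\lambda)\le\operatorname{diam}\{a_1,\dots,a_R\}\sqrt{R/M}\le\varepsilon/4$$

for large $M$.

**Step 3: the transformer.** The map $G(\boldsymbol z)_t=\boldsymbol VY(\lambda_t(\boldsymbol z))$ is continuous. Since $\boldsymbol V^+\boldsymbol V=I$, the decoder sends $G(\boldsymbol z)_t$ to $\widehat\mu_{Y(\lambda_t(\boldsymbol z))}$. As $D_M$ is Lipschitz, Fact 2.1 gives a transformer whose decoded outputs are within $\varepsilon/4$ of these measures throughout $\mathcal U^T$. The total error is at most $\varepsilon$, except with probability at most $2T\delta'<\delta$. ∎

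## B Omitted proofs in Section 3

### B.1 Size of a ghost (Lemma 3.1)

The positive and negative parts $\sigma^\pm$ of a ghost are nonzero, have disjoint supports, and have equal projections. Fix $y\in\operatorname{supp}\sigma^-$. Every $s\in V$ is orthogonal to $x-y\neq0$ for some $x\in\operatorname{supp}\sigma^+$. Thus $\sigma^+$ has at least $m(V)$ atoms, and by symmetry so does $\sigma^-$.

For the upper bound, choose $0\ne v_\ell\perp s_\ell$ and convolve the $L$ measures $\delta_0-\delta_{v_\ell}$. All $L$ projections of the result vanish. It is nonzero because its Fourier transform is a product of nonzero analytic functions. ∎

### B.2 Rigidity of one point (Lemma 3.2)

For finite $Z$, define

$$\Gamma(Z)=\big\{y:\ \{s\in V:\langle s,y\rangle\in\langle s,Z\rangle\}\text{ spans }\mathbb R^d\big\}.$$

A point is determined by its projections on a basis, so $|\Gamma(Z)|\le\binom Ld|Z|^d$. Also $Z\subseteq\Gamma(Z)$. For $S\subseteq V$, the set

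$$F_S=\{y:\langle s,y\rangle\in\langle s,Z\rangle\text{ for all }s\in V\setminus S\}$$

is a finite union of translates of $(V\setminus S)^\perp$. Therefore

$$B(Z)=\Gamma(\Gamma(Z))\ \cup\bigcup_{S\text{ splits }V}(F_S+S^\perp)$$

has the required form.

Let $x\notin B(Z)$, and suppose that a twin $Y$ omits $x$. For a point $y$ of $Y$, put $S=\{s\in V:\langle s,x-y\rangle=0\}$. Since $x\ne y$, the set $S$ does not span. Equality of the tokens gives $y\in F_S$, and hence $x\in F_S+S^\perp$. So $S$ cannot split $V$. It follows that $V\setminus S$ spans, and thus $y\in\Gamma(Z)$.

All points of $Y$ therefore lie in $\Gamma(Z)$. In each direction of $V$, the projection of $x$ equals that of a point of $Y$. This gives $x\in\Gamma(\Gamma(Z))$, a contradiction. ∎

### B.3 The ambiguity bound (Proposition 3.1)

All constants depend only on $d,L,N$. Let $P$ be the set of atoms of $\mu$, with masses $p_a$. Let $n=\sum_{i:X_i\in P}\delta_{X_i}$, with counts $n_a$.

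**Step 1: removing the atomless samples.** Put $Z_i=\{X_j:j\ne i\}$. Since $h(V)<k$, the atomless part of $\mu$ vanishes on $B(Z_i)$. Conditioning on the other samples shows that, almost surely, every $X_i\notin P$ lies outside $B(Z_i)$. These points occur only once, so $X\in\mathcal C_M$. By Lemma 3.2, they belong to every twin $Y$. Consequently

$$M\widehat\mu_Y=\sum_{i:X_i\notin P}\delta_{X_i}+n',\qquad An'=An,$$

where $n'$ is a nonnegative integer-valued measure. It remains to bound $\|n-n'\|_1$.

The measure $n'$ is supported on $\Gamma(P)$, which has at most $\gamma=\binom LdN^d$ points. If $Y\in\mathcal C_M$, we can write $n'=n''+e$, where $n''$ is supported on a set $P'\subseteq\Gamma(P)$ with $|P'|\le N$, and $e\in\{0,1\}^{\Gamma(P)}$. There are at most $4^\gamma$ pairs $(P',e)$, and this list does not depend on the sample. Let $H_{P'}$ be the image under $A$ of the signed measures on $P'$. Then

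$$A(n-e)\in H_{P'}. \tag{5}$$

**Step 2: excluding accidental relations.** Fix $\tau\ge1$. Call an atom $a$ *heavy* if $Mp_a\ge\tau$, and *light* otherwise. By Chebyshev's inequality, all light atoms have $n_a\le2\tau$, except with probability at most $N/\tau$.

Fix a pair $(P',e)$ and heavy atoms $a,b$ with $A(\delta_a-\delta_b)\notin H_{P'}$. Condition on $m=n_a+n_b$ and on all other counts. At most one value of $n_a$ then satisfies (5).

By Chebyshev's inequality, $m\ge M(p_a+p_b)/2$ except with probability at most $2/\tau$. For such $m$, the conditional law of $n_a$ is binomial with variance

$$\frac{m\,p_ap_b}{(p_a+p_b)^2}\ge\frac\tau4.$$

A binomial law with variance $v$ has point masses $O(v^{-1/2})$. So (5) has probability $O(\tau^{-1/2})$ for this pair.

Take a union bound. Outside an event of probability at most $C_1\tau^{-1/2}$, the light counts are at most $2\tau$, and every pair $(P',e)$ that satisfies (5) also satisfies

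$$A(\delta_a-\delta_b)\in H_{P'}\quad\text{for all heavy }a,b. \tag{6}$$

**Step 3: bounding the remaining twins.** On measures supported by a given set of at most $N+1$ points, $A$ is represented by a zero–one matrix with at most $L(N+1)$ rows. This matrix is injective because $N+1<g(V)$. There are finitely many such matrices, so

$$\|w\|_1\le C_0\|Aw\|_1\quad\text{whenever }|\operatorname{supp}w|\le N+1. \tag{7}$$

Work outside the exceptional event of Step 2, and consider any admissible twin. Split $n=u+r$ into its heavy and light parts. Put $\rho=\|r\|_1+\|e\|_1\le2N\tau+\gamma$. Then $A(u-n'')=A(e-r)$ has norm at most $L\rho$.

If all heavy atoms lie in $P'$, then (7) gives $\|u-n''\|_1\le C_0L\rho$. Hence $\|n-n'\|_1\le(C_0L+1)\rho$.

Otherwise, choose a heavy atom $a\notin P'$. By (6), $Au=A(\|u\|_1\delta_a+w)$ for some $w$ supported on $P'$. The measure $\|u\|_1\delta_a+w-n''$ has at most $N+1$ atoms and has mass $\|u\|_1$ at $a$. Applying (7) to it gives $\|u\|_1\le C_0L\rho$. Since $n$ and $n'$ have equal mass, $\|n-n'\|_1\le2\|n\|_1\le2(C_0L+1)\rho$.

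We have shown that $\mathbb P(M\Delta_M(X)>C_2\tau)\le C_1\tau^{-1/2}$ for every $\tau\ge1$. As $M\Delta_M\le2M$, integrating this bound gives $\mathbb E[M\Delta_M(X)]\le C\sqrt M$. ∎

### B.4 Necessity in Theorem 3.1

Both obstructions are instances of one lemma.

**Lemma B.1.** *Let $\lambda_1,\dots,\lambda_q$, with $q\ge3$, be laws with pairwise disjoint compact supports. For a vector $n$ of nonnegative integers, let $\Pi_n$ be the law of the token of an independent sample with $n_c$ points from each $\lambda_c$. Let $\sigma\in\mathbb Z^q\setminus\{0\}$ have sum zero, and suppose that $\Pi_n=\Pi_{n'}$ whenever $n-n'\in\mathbb Z\sigma$. Then no sequence of measurable functions of the token estimates $\mu$ in $W_2$, uniformly in probability, over the compact class*

$$\mathcal K=\Big\{\sum_cw_c\lambda_c:\ w\text{ is a probability vector with a zero entry}\Big\}.$$

*Proof.* Choose $a,b$ with $\sigma_a>0>\sigma_b$, and put $\beta=1/(4q\|\sigma\|_\infty)$. Suppose such estimators exist. Integrate against them a Lipschitz function equal to one on $\operatorname{supp}\lambda_a$ and zero on the other supports. This gives functions $\widehat w$ of the token that estimate $w_a$ uniformly in probability. The vector $n$ of component counts satisfies $n_a/M-w_a\to0$ in the same sense. Hence

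$$\sup_{\mu\in\mathcal K}\mathbb P_\mu\big(|\widehat w-n_a/M|\ge\beta/2\big)\to0. \tag{8}$$

For $c\in\{a,b\}$, draw $w$ uniformly from the face $\{w_c=0\}$. By the Dirichlet integral, $n$ is then uniform on

$$\mathcal N_c=\Big\{n\in\mathbb Z_{\ge0}^q:\ \sum_jn_j=M,\ n_c=0\Big\}.$$

The sets $\mathcal N_a$ and $\mathcal N_b$ have equal size. Let $\Omega\subseteq\mathcal N_b$ be defined by

$$\sigma_a\mid n_a,\qquad\beta M\le n_a\le2\beta M,\qquad n_j\ge M/(2q)\ \text{ for }j\ne a,b.$$

After division by $M$, the inequalities define a region with nonempty interior in the face. The divisibility condition retains an asymptotic fraction $1/\sigma_a$ of its lattice points. Thus $\liminf_M|\Omega|/|\mathcal N_b|>0$.

For $n\in\Omega$, put $n'=n-(n_a/\sigma_a)\sigma$. The choice of $\beta$ ensures $n'\in\mathcal N_a$. The map $n\mapsto n'$ is injective, because $n'_b$ determines $n_a$.

The estimate $\widehat w$ has the same law given $n$ as given $n'$, whereas $n_a/M\ge\beta$ and $n'_a=0$. So the two conditional probabilities of the event in (8) sum to at least one. Its probabilities under the two priors therefore sum to at least $|\Omega|/|\mathcal N_b|$, contradicting (8). ∎

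If $V$ does not span, take the uniform law on a ball and its translate by a nonzero vector orthogonal to $V$. Both lie in $\mathcal D_{k,N}$ and have the same token law, so universality fails. Assume from now on that $V$ spans.

**The case $N\ge g(V)-1$.** Let $x_1,\dots,x_q$ support a smallest ghost. By Lemma 3.1, $q=g(V)\ge4$. The zero–one matrix of $A$ on these points has a nonzero kernel, so the kernel contains a nonzero integer vector $\sigma$. Its entries sum to zero. Apply Lemma B.1 with $\lambda_c=\delta_{x_c}$. The resulting class consists of laws on at most $q-1\le N$ points, so it lies in $\mathcal D_{k,N}$.

**The case $h(V)\ge k$.** Choose a splitting subset $S$ such that $U=S^\perp$ and $U'=(V\setminus S)^\perp$ satisfy $\dim(U+U')\ge k$. Both spaces are nonzero, and $U\cap U'=\{0\}$ because $V$ spans.

Let $\pi_0,\pi_1$ be uniform on two disjoint closed balls of $U$, and define $\pi'_0,\pi'_1$ likewise in $U'$. The four laws $\lambda_{ij}=\pi_i*\pi'_j$ have disjoint compact supports and have densities on $U\oplus U'$. Their mixtures therefore lie in $\mathcal D_{k,0}$.

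At a point $u+u'$, the directions in $S$ see only $u'$, and the others see only $u$. So the token is a function of the multiset of $U$-components and the multiset of $U'$-components. Given the counts $(n_{ij})$, these two multisets are independent, and their laws depend only on the row and column sums of $(n_{ij})$. Lemma B.1 applies with $\sigma_{ij}=(-1)^{i+j}$. ∎

### B.5 Finite precision (Proposition 3.2)

Choose $\kappa\ge1$ such that $\|x\|\le\kappa\max_{s\in S}|\langle s,x\rangle|$ for every basis $S\subseteq V$. Put $\xi=3\eta_M$. Let $\mathcal H$ be the event that every $X_i$ is at distance greater than $2\kappa^2\xi$ from $\Gamma(\Gamma(Z_i))$. Uniformly on $\mathcal K$,

$$\mathbb P(\mathcal H^c)\le\binom Ld^{d+1}M^{d^2+1}\Lambda(2\kappa^2\xi)^a\to0.$$

Suppose that $\mathcal H$ holds and $\|E_M(Y)-E_M(X)\|_\infty\le\xi$. Fix $i$ and a point $y$ of $Y$. Each $\langle s,y\rangle$ is within $\xi$ of $\langle s,X_i\rangle$ or of $\langle s,Z_i\rangle$. Since $h(V)=0$, one of these alternatives holds on a whole basis. Thus $y$ is within $\kappa\xi$ of $X_i$ or of $\Gamma(Z_i)$.

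If every $y$ were within $\kappa\xi$ of $\Gamma(Z_i)$, each $\langle s,X_i\rangle$ would be within $2\kappa\xi$ of $\langle s,\Gamma(Z_i)\rangle$. This would put $X_i$ within $2\kappa^2\xi$ of $\Gamma(\Gamma(Z_i))$, contrary to $\mathcal H$. Hence each $X_i$ is within $\kappa\xi$ of a point of $Y$. On $\mathcal H$ the $X_i$ are more than $2\kappa\xi$ apart, so this matching is bijective. Therefore

$$W_2(\widehat\mu_X,\widehat\mu_Y)\le\kappa\xi. \tag{9}$$

Now follow Appendix A, with $Q_j=\{E_M(Y):d_{\rm BL}(\widehat\mu_Y,\nu_j)\le2\alpha\}$ and with $\eta=\eta_M$ in (4). Suppose that $\mathcal H$ holds, that $d_{\rm BL}(\widehat\mu_X,\mu)\le\alpha$, and that $\|z-E_M(X)\|_\infty\le\eta_M$.

Then $E_M(X)$ lies in some $Q_i$, so $c_j(z)>0$ implies $\operatorname{dist}(E_M(X),Q_j)<\xi$. By (9), $d_{\rm BL}(\nu_j,\mu)\le3\alpha+\kappa\xi\le9\alpha$ for large $M$. Since $\mathcal K$ is tight, a large cube $\mathcal U$ contains all these $z$ with probability uniformly close to one. Thus, with probability at least $1-2\delta'$, (3) holds for all the perturbations at once. Steps 2 and 3 of Appendix A finish the proof. ∎

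## C Omitted proofs in Section 4

### C.1 The original directions (Theorem 4.1)

If some subset split $\mathcal V_d$, there would be $u,v\ne0$ such that the quadratic form $s\mapsto\langle s,u\rangle\langle s,v\rangle$ vanishes on $\mathcal V_d$. A quadratic form that vanishes at all $e_i$ and $e_i+e_j$ is zero, whereas a product of two nonzero linear forms is not. Hence $h(\mathcal V_d)=0$ and $m(\mathcal V_d)\ge3$. Lemma 3.1 gives $g(\mathcal V_d)\ge6$.

In the plane of the first two coordinates, consider the disjoint sets

$$\{(0,1),(1,-1),(-1,0)\}\qquad\text{and}\qquad\{(1,0),(-1,1),(0,-1)\}.$$

Each of the forms $x_1$, $x_2$ and $x_1+x_2$ takes the values $-1,0,1$ on both sets. On this plane, every direction of $\mathcal V_d$ gives a multiple of one of these forms. So $g(\mathcal V_d)=6$, and Theorem 3.1 with $k=1$ proves both assertions. ∎

### C.2 The smallest direction sets (Theorem 4.2)

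**(a)** Suppose $L\le2d-\max\{k,2\}$. If $V$ does not span, then $h(V)=d\ge k$. Otherwise, divide $V$ into two parts of size at most $d-1$. Their orthogonal complements are nonzero and intersect trivially, so $h(V)\ge2d-L\ge k$. In both cases the criterion of Theorem 3.1 fails.

Now let $L=2d+1-\max\{k,2\}$, with every $d$ directions independent. If $k\le2$, then $L=2d-1$, so $h(V)=0$ and Lemma 3.1 gives $g(V)\ge6$. If $k\ge3$, every splitting has dimension $2d-L=k-1$, and $g(V)\ge4$ because $V$ spans. In both cases the criterion holds.

**(b)** Sufficiency follows from (a) with $k=d$ and $N=1$.

For necessity, let $L\le d$. If $V$ does not span, a Gaussian law and a suitable translate have the same token law. Otherwise, use the $\langle s_\ell,x\rangle$ as coordinates. Let $\mu_0$ be standard Gaussian in these coordinates. Let $\mu_1$ differ from it only by a correlation of $1/2$ between the first two.

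Write $x,y\in\mathbb R^M$ for the first two coordinates of the sample. By Mehler's formula, the likelihood ratio of $\mu_1^{\otimes M}$ to $\mu_0^{\otimes M}$ is

$$\sum_{\boldsymbol j\in\mathbb Z_{\ge0}^M}2^{-|\boldsymbol j|}H_{\boldsymbol j}(x)H_{\boldsymbol j}(y),$$

where the $H_{\boldsymbol j}$ are the orthonormal Hermite products. The likelihood ratio of the tokens is its average over separate permutations of $x$ and $y$. This average equals $\sum_O2^{-\deg O}H_O(x)H_O(y)$. Here $O$ ranges over the permutation orbits of multi-indices, $\deg O$ is their common degree, and the functions $H_O=|O|^{-1/2}\sum_{\boldsymbol j\in O}H_{\boldsymbol j}$ are orthonormal.

Orbits correspond to integer partitions with at most $M$ parts. The second moment of the token likelihood ratio is therefore

$$\sum_O4^{-\deg O}\le\prod_{j\ge1}(1-4^{-j})^{-1}\le\frac32.$$

Thus, for every $M$, the two token laws differ by at most $1/(2\sqrt2)$ on any event. Universality on $\{\mu_0,\mu_1\}$ would give a test between them with both error probabilities arbitrarily small, a contradiction. ∎
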